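# Inequality measures and the complexity of equitable locations

Claude

*Autonomous unpublished manuscript*

**Abstract** Mean-equity location models add an inequality measure to the mean distance. Strong consistency of this sum with equitable dominance guarantees that every optimum is equitably efficient. We study the computational cost of that guarantee when $p$ facilities are chosen from candidate sites on a path, where the median and center problems are easy. Every strongly consistent mean-equity criterion given by a linear program of polynomial size turns out to be NP-hard to minimize. For consistent rank-dependent criteria we obtain a complete classification under the Exponential Time Hypothesis. On paths and trees, only finite combinations of conditional means and the maximum can be minimized in polynomial time, and the best exponent is proportional to the number of terms. The mean-Gini model is strongly NP-hard even if facilities may be placed anywhere on the line. Finally, consider any convex, homogeneous and consistent mean-equity criterion that depends only on the distribution of outcomes. If it is tractable on paths, then it always has an optimum that solves a minisum problem, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

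**Keywords** Location · Equity · Inequality measures · Ordered median · Computational complexity

## 1 Introduction

A planner of public facilities wants travel distances to be both small and similar. Direct minimization of an inequality measure can defeat the first aim, since it may reward worse service. Ogryczak (2009) gave general conditions that remove this conflict. If a convex, positively homogeneous measure $\varrho$ is bounded by the maximum upper deviation, then its sum $\mu+\varrho$ with the mean agrees with equitable dominance. Under stricter conditions the agreement is strong, and every optimum is equitably efficient. He proposed to obtain strong consistency by adding a small multiple of Gini's mean difference, which is attractive because it has a linear programming (LP) model. He left the design of efficient algorithms for further research.

On general networks even the $p$-median problem is NP-hard, so the effect of the inequality measure has to be examined on simpler networks. On trees, polynomial algorithms are known for the $p$-median (Tamir 1996), the cent-dian (Tamir et al. 1998), the $k$-centrum (Tamir 2001) and certain ordered medians with two distinct weights (Kalcsics et al. 2003). None of these criteria is strongly consistent. For wider classes there are approximation results (Aouad and Segev 2019; Chakrabarty and Swamy 2019; Gupta et al. 2023) and general optimization models (Nickel and Puerto 2005; Tsang and Shehadeh 2022). We know of no published hardness result for a fixed equitably consistent criterion on trees.

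We show that strong consistency and LP computability together make a mean-equity criterion NP-hard to minimize, already on a path. The cause is the way the criterion responds to small transfers. If closing a gap $d$ between two clients earns a reward of order $d^q$ with $q<2$, the criterion can test whether two distant clients have equal outcomes, and such tests encode a hard problem. The exponent 2 is sharp. We then classify all consistent rank-dependent criteria and derive a general necessary condition for tractability.

Section 2 fixes the model. Section 3 treats sensitivity to transfers, and Sect. 4 treats rank-dependent criteria. Section 5 gives the necessary condition and summarizes the results for the nine measures tabulated by Ogryczak (2009).

## 2 Location problems and equitable criteria

An instance consists of a tree with rational edge lengths, $m$ clients, $n$ candidate sites and an integer $p$. Client $i$ has a positive integer demand $v_i$ and a *share* $\bar v_i=v_i/\sum_jv_j$. Clients may coincide. A *pattern* is a nonempty set of at most $p$ sites, and the outcome $y_i$ is the distance from client $i$ to the nearest of them. The problem $\mathrm{LOC}(C)$ asks whether some pattern has $C(\mathbf y)$ at most a given rational number. We write $L$ for the input length and regard a path as a subset of the real line.

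Let $\mu=\sum_i\bar v_iy_i$. We use the following inequality measures:

$$
\begin{aligned}
&D=\tfrac12\sum_{i,j}\bar v_i\bar v_j|y_i-y_j|,\qquad \Delta=\max_i y_i-\mu,\qquad R=\max_i|y_i-\mu|,\qquad S=\max_{i,j}|y_i-y_j|,\\
&\bar\delta=\tfrac12\delta=\sum_i\bar v_i(y_i-\mu)_+,\qquad \sigma^2=\sum_i\bar v_i(y_i-\mu)^2,\qquad \bar\sigma^2=\sum_i\bar v_i(y_i-\mu)_+^2 .
\end{aligned}
$$

Further, $\mu+\Delta_\beta$ is the *conditional mean* of the worst fraction $\beta$ of the demand (Ogryczak and Zawadzki 2002).

One distribution of outcomes weakly *equitably dominates* another if its excess $\sum_i\bar v_i(y_i-t)_+$ is no larger for every $t$. A criterion is *consistent* if it respects this order. It is *strongly consistent* if, in addition, strict dominance gives a strictly smaller value.

We call $C$ *admissible* if, for every number $m$ of unit clients, it is symmetric, convex and nondecreasing on $\mathbb R^m$, and
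$$C(\mathbf 0)=0,\qquad C(\mathbf y+a\mathbf e)=C(\mathbf y)+a,\qquad \mathbf e=(1,\dots,1).$$
The criteria $\mu+\varrho$ of Ogryczak (2009, Theorems 4 and 5) are admissible. Every admissible criterion is consistent, satisfies $C\ge\mu$, and is 1-Lipschitz in the maximum norm.

Every subgradient $\mathbf w$ of an admissible criterion at $\mathbf y$ is nonnegative with sum 1. By symmetry, $y_i>y_j$ implies $w_i\ge w_j$. Averaging over the permutations that fix $\mathbf y$ gives a subgradient that is equal on tied outcomes. We call its entries *rates*.

The criterion is *efficiently computable* if $C(\mathbf y)$ can be approximated within $2^{-t}$ in time polynomial in $t$ and the length of $\mathbf y$. It is *LP computable* if
$$C(\mathbf y)=\min\{\mathbf c\cdot\mathbf x:A\mathbf x\ge B\mathbf y+\mathbf a\}$$
for rational data that can be generated in time polynomial in $m$.

Our basic algorithmic tool is due to Tamir (1996). On a tree, the *minisum* objective $\sum_iv_iu(y_i)$ can be minimized in polynomial time for any nondecreasing function $u$. Taking $u(y)=y^2$ shows that *some* equitably efficient pattern is easy to find.

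Several constructions use *separated blocks*. These are groups of clients and sites placed far apart on the line, with $p$ equal to the number of groups. Let the gaps exceed the total demand times the largest distance within a block. Since $C\ge\mu$, an optimal pattern then has exactly one facility in each block.

## 3 Strong consistency and sensitivity to transfers

Let $\mathbf y^{ij}$ arise from $\mathbf y$ by replacing both $y_i$ and $y_j$ with their average.

**Definition 1** An admissible criterion is *sensitive of order* $q\ge1$ if there is a polynomial $b$ such that
$$C(\mathbf y)-C(\mathbf y^{ij})\ge2^{-b(m)}|y_i-y_j|^q\qquad\text{for all }\mathbf y\in[0,1]^m\text{ and all }i,j. \tag{1}$$

We shall compare this reward with the error of a linear approximation. The following lemma finds a point where that error is small. For a function $\Phi$ on $\mathbb R^d$, call $\mathbf z$ *$(h,\eta)$-flat* if
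$$\Phi(\mathbf z+h\mathbf e_k)-2\Phi(\mathbf z)+\Phi(\mathbf z-h\mathbf e_k)\le\eta h\qquad\text{for }k=1,\dots,d.$$

**Lemma 1** *Let $\Phi$ be convex, nondecreasing and 1-Lipschitz in the maximum norm, and let $Z$ be a cube of side $1/20$.*

(i) *For $0<h\le1/20$, a random point of a suitable grid in $Z$ is $(h,120dh)$-flat with probability at least $2/3$.*

(ii) *For an integer $t\ge5$, a $(2^{-2td},6\cdot2^{-t})$-flat point of $Z$ can be found with polynomially many evaluations of $\Phi$, each to polynomially many bits in $t$ and $d$.*

*Proof* (i) Use a grid of step $h$ with at least $1/(40h)$ points in each direction. Along a grid line, the second differences are nonnegative and telescope to at most $h$. Their sum over the $d$ directions therefore has expectation at most $40dh^2$. Markov's inequality completes the argument.

(ii) Start at the lower corner of $Z$ and treat the coordinates in turn. For coordinate $k$, put $s_k=2^{-2tk}$ and consider $2^t+1$ consecutive difference quotients with step $s_k$. They are nondecreasing and lie in $[0,1]$. Using approximations within $2^{-t-2}$, repeatedly keep the half of the index range with the smaller increase. This finds two consecutive quotients that differ by at most $2\cdot2^{-t}$. Move to their common endpoint, which changes coordinate $k$ by at most $2^ts_k$.

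Later moves have total maximum norm at most $2^{-t}s_k$. At the final point, the second difference with step $s_k$ is therefore at most $6\cdot2^{-t}s_k$. By convexity, a second difference divided by its step is nondecreasing in the step. The required bounds thus hold with the common step $s_d$. □

**Theorem 1** *Let $C$ be admissible, efficiently computable and sensitive of order $q<2$. Then $\mathrm{LOC}(C)$ on paths with unit demands is NP-hard under randomized reductions. If $q=1$, the reduction is deterministic.*

*Proof* We may assume that $q$ is rational. We reduce from exact cover with $N$ elements and $N$ triples, each element lying in exactly three triples. This problem is NP-complete (Gonzalez 1985).

*Base outcomes.* We use $m=21N$ unit clients:

- a *pair* of clients for each of the $3N$ incidences, with one member assigned to the element and the other to the triple;
- $3N$ *counterweights*, each consisting of three coincident clients;
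- $6N$ single clients called *anchors*.

The pairs and counterweights form $d=6N$ groups. Let $\Phi(\mathbf z)$ be the value of $C$ when all clients of group $G$ have outcome $z_G$ and all anchors have outcome $\varepsilon/2$. Let $Z$ restrict the pairs to $[0.40,0.45]$ and the counterweights to $[0.50,0.55]$. Put $\kappa=2^{-b(m)}$.

We choose $\varepsilon$ and $\eta$ of polynomial bit length, and a $(d\varepsilon,\eta)$-flat point $\mathbf z\in Z$, such that
$$\varepsilon\le\frac1{100m},\qquad N\eta\varepsilon\le\frac{\kappa\varepsilon^q}{1000}. \tag{2}$$
Lemma 1(i) gives $\eta=120d^2\varepsilon$, so this is possible because $q<2$. For $q=1$ we use Lemma 1(ii) instead. In both cases $\varepsilon$ is fixed before the point is sought.

Let $\mathbf y^0$ be the corresponding outcome vector, let $\mathbf w$ be a vector of rates at $\mathbf y^0$, and let $W_G$ be the total rate of group $G$. Then $W_G$ lies between the backward and forward difference quotients of $\Phi$, so it can be computed within $\eta$. For $\mathbf u\in[0,\varepsilon]^d$, the point $\mathbf z+\mathbf u$ is a convex combination of $\mathbf z$ and the points $\mathbf z+d\varepsilon\mathbf e_G$. Hence
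$$\Phi(\mathbf z+\mathbf u)\le\Phi(\mathbf z)+\sum_GW_Gu_G+d\eta\varepsilon. \tag{3}$$

*The path.* A *switch* consists of two sites at distance $\varepsilon$, with an anchor midway. A *stop* is one site, with an anchor at distance $\varepsilon/2$. For each triple we place, from left to right,

> its three pair members, a switch, a counterweight, a stop.

For each element we number its three pair members so that member 2 has the largest base outcome, and we place

> stop, counterweight, member 1, switch, member 2, switch, member 3, counterweight, stop.

Each pair member and counterweight lies at distance equal to its base outcome from the nearer site of its neighboring switch. For member 2 this holds for both switches. The distance from counterweight $G$ to its stop is $z_G+\theta_G\varepsilon$, with $\theta_G\in[0,1]$ chosen below. Different arrangements are at distance at least 1. Let $p=6N$, the total number of switches and stops.

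Every pattern has $\mathbf y\ge\mathbf y^0$. If it misses a switch or a stop, the corresponding anchor has outcome at least $0.75$. A uniquely largest outcome has rate at least $1/m$, so such a pattern has value at least $C(\mathbf y^0)+0.2/m$. A pattern with one site in every switch and stop has value at most $C(\mathbf y^0)+\varepsilon$. We need only consider the latter patterns. They differ from $\mathbf y^0$ as follows.

- For a triple, either its three members are raised by $\varepsilon$, or its counterweight is raised by $\theta_G\varepsilon$. In the first case we call the triple *chosen*.
- For an element, using the inner site of the left switch raises member 1 by $\varepsilon$ and the left counterweight by $\theta_G\varepsilon$. The right switch acts in the same way on member 3 and the right counterweight. Member 2 is raised by $\varepsilon$ exactly when both outer sites are used.

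Thus each element has exactly one raised member, or else has both members 1 and 3 raised. In the last case we call it *doubled*.

*Balancing.* Write $w_1,w_2,w_3$ for the rates of the three pair members in an arrangement. For a triple we want
$$\theta_GW_G=w_1+w_2+w_3.$$
For the left and right counterweights of an element we want, respectively,
$$w_1+\theta_GW_G=w_2,\qquad w_3+\theta_GW_G=w_2.$$
Rates are ordered like the base outcomes, so each equation has a solution in $[0,1]$. We can estimate each residual within $2.5\eta$, uniformly in $\theta_G$. Minimizing the absolute estimated residual gives a rational $\theta_G$ whose true residual is at most $5\eta$ in absolute value.

Let $A$ be the sum of $w_1+w_2+w_3$ over the triples and of $w_2$ over the elements. Every pattern under consideration satisfies
$$\Bigl|\mathbf w\cdot(\mathbf y-\mathbf y^0)-\varepsilon A-\varepsilon\sum_{\text{doubled}}w_2\Bigr|\le15N\eta\varepsilon. \tag{4}$$

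*Comparison.* Put $K_0=C(\mathbf y^0)+\varepsilon A$. An exact cover gives a pattern with no doubled element in which both members of every pair have equal outcomes. By (3) and (4), its value is at most $K_0+21N\eta\varepsilon$.

Suppose there is no exact cover. Then every pattern has a doubled element or an unequal pair.

For a doubled element, apply (1) at $\mathbf y^0$ to member 2 and an anchor. Their gap $a$ lies in $[1/3,1/2]$, and the subgradient inequality gives $\kappa a^q\le w_2a/2$. Hence $w_2\ge\kappa/2$.

For an unequal pair $i,j$, we have $|y_i-y_j|=\varepsilon$ and $w_i=w_j$. Therefore
$$C(\mathbf y)\ge C(\mathbf y^{ij})+\kappa\varepsilon^q\ge C(\mathbf y^0)+\mathbf w\cdot(\mathbf y-\mathbf y^0)+\kappa\varepsilon^q.$$

In both cases, (4) and the subgradient inequality yield
$$C(\mathbf y)\ge K_0-15N\eta\varepsilon+\kappa\varepsilon^q/2.$$
We can compute $K_0$ within $3N\eta\varepsilon$. By (2), a rational approximation of $K_0+\kappa\varepsilon^q/4$ separates instances with an exact cover from those without one. □

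**Corollary 1** *$\mathrm{LOC}(C)$ is NP-hard on paths with unit demands in each of the following cases:*

(i) *$C$ is admissible, LP computable and strongly consistent;*

(ii) *$C=(1-\lambda)C'+\lambda(\mu+D)$, where $C'$ is admissible and efficiently computable and $\lambda\in(0,1]$ is rational.*

*Proof* (i) By LP duality, $C$ is a maximum of finitely many affine functions whose coefficients have polynomial bit length. Let $y_i>y_j$. Strong consistency and piecewise linearity imply that the derivative of $C$ at $\mathbf y^{ij}$ in direction $\mathbf e_i-\mathbf e_j$ is positive. It is a difference of two coefficients of an affine piece, so it is at least $2^{-b(m)}$ for some polynomial $b$. Convexity now gives sensitivity of order 1.

(ii) Averaging two outcomes does not increase $C'$, and it decreases $D$ by at least $|y_i-y_j|/m^2$. □

Part (ii) covers the Gini regularization proposed by Ogryczak (2009), however small its coefficient.

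The restriction $q<2$ is sharp. The criterion $\mu+\sigma/m$ is admissible and strongly consistent. It is sensitive of order 2, because averaging reduces $\sigma^2$ by $(y_i-y_j)^2/(2m)$. Nevertheless, for every $\alpha\ge0$, the criterion $\mu+\alpha\sigma$ can be minimized on a path in time $L^{O(\log L)}$.

To see this, we follow the argument of Nikolova et al. (2006). Patterns correspond to paths in an acyclic graph whose nodes record the last open site and the number of open sites. The first two moments of the outcomes add along its arcs. The criterion is concave in these moments, so it is minimized at a vertex of the convex hull of the attainable moment pairs. A parametric shortest path problem on $k$ nodes has $k^{O(\log k)}$ breakpoints (Gusfield 1980), so these vertices can be enumerated within the stated time.

## 4 Rank-dependent criteria

Let $F(t)$ be the share of demand with outcome above $t$. The consistent rank-dependent criteria are
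$$C_g(\mathbf y)=\int_0^\infty g(F(t))\,dt,$$
where $g$ is concave and nondecreasing on $[0,1]$, with $g(0)=0$ and $g(1)=1$. For unit demands these are convex ordered median objectives.

A *bend* of $g$ is a point of $(0,1)$ with no neighborhood on which $g$ is affine. Let $r(g)$ be the number of bends. It is finite exactly when
$$g(s)=c_0\mathbf 1_{\{s>0\}}+\sum_{l=1}^rc_l\min\{s,\beta_l\}+c_{r+1}s \tag{5}$$
with nonnegative coefficients. In that case $C_g$ combines the maximum, finitely many conditional means and the mean.

We use the Exponential Time Hypothesis (ETH) through the following consequence. For some $\gamma>0$, 3-colorability of graphs with $\nu$ vertices cannot be decided in time $O(2^{\gamma\nu})$ (Impagliazzo et al. 2001).

**Theorem 2**

(i) *If $r=r(g)$ is finite and the data in (5) are rational, an equitably efficient minimizer of $C_g$ on a tree can be found in time $L^{O(r+1)}$.*

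(ii) *Under ETH there is a constant $\Gamma$, independent of $g$, with the following property. If $\mathrm{LOC}(C_g)$ on paths with unit demands is solvable in time $O(L^c)$, where $c\ge1$, then $r(g)\le\Gamma c$.*

Part (i) is the known threshold method (Tamir 2001; Ogryczak and Tamir 2003). Part (ii) shows that, for each individual criterion, its exponent is optimal up to an absolute factor. It needs no smoothness or computability assumption on $g$.

*Proof* (i) We have
$$\int_0^\infty\min\{F(t),\beta\}\,dt=\min_t\Bigl(\beta t+\sum_i\bar v_i(y_i-t)_+\Bigr),$$
and the minimum is attained at an outcome. Enumerate the $r$ thresholds and the largest outcome among the at most $mn$ client–site distances. Each choice leaves a minisum problem. Break ties, both within and between these problems, by $\sum_iv_iy_i^2$. The result minimizes this strongly consistent objective among all minimizers of $C_g$, so it is equitably efficient.

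(ii) Fix an integer $k$ with $2\le k\le r(g)$, and fix bends $\beta_1<\dots<\beta_k$. Consider the following selection problem. We must choose $t_1,\dots,t_k\in\{1,\dots,N\}$ while avoiding a list of forbidden combinations of the form "$t_l=i$ and $t_{l'}=i'$", where $l\ne l'$.

We shall solve it in time $O(N^{18c})$. By the standard device of splitting the vertices into $k$ groups, 3-colorability reduces to it with $N=3^{\lceil\nu/k\rceil}$. ETH then gives $k\le\Gamma c$. Below, $N$ is large, $\varepsilon=N^{-4}$, and implied constants may depend on $g$ and $k$.

The assumed algorithm supplies the values of $g$ that we need. An instance with one site, a share $s$ at distance 1 and the remaining demand at distance 0 has value $g(s)$. We can approximate this value by bisection.

*Choice of ranks.* The function $g$ is strictly increasing on $(0,\beta_1]$ and Lipschitz on $[\beta_1/4,1]$. Take disjoint open intervals around the bends, contained in $(\beta_1/2,1)$, on each of which $g$ increases by less than
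$$\frac{g(\beta_1/2)-g(\beta_1/4)}{2k}.$$
Inside the interval around $\beta_l$, fix one closed rational interval strictly to the left of $\beta_l$ and one strictly to its right. The slopes of $g$ on the first exceed those on the second by a positive constant.

Each of these closed intervals contains $\Omega(1/\varepsilon)$ cells of the grid $\varepsilon\mathbb Z$. The chord slopes are monotone and bounded, so the two neighbors of some cell have chord slopes differing by $O(\varepsilon)$. We can therefore find grid points $a_l<\beta_l<b_l$ and rationals $\lambda_l^+>\lambda_l^-\ge0$ such that, for $0\le f\le\varepsilon$,
$$g(a_l+f)=g(a_l)+\lambda_l^+f+O(\varepsilon^2),\qquad g(b_l+f)=g(b_l)+\lambda_l^-f+O(\varepsilon^2). \tag{6}$$
The differences $d_l=\lambda_l^+-\lambda_l^-$ are bounded below by a positive constant.

*The instance.* Reserve $2k$ disjoint *bands* of distances, each of length $2N$. There are $k$ main bands and $k$ balancing bands. The *position* of a client is its outcome minus the lower end of its band. Put $s=\varepsilon/(6kN^2)$. We use separated blocks of three kinds.

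1. For each $l$, a block has $N$ sites at unit spacing. Choosing site $t_l$ gives a *principal* client on the left, of share $b_l-a_l$, position $t_l$ in main band $l$. It gives a *balancing* client on the right position $N-t_l$ in balancing band $l$.

2. For each forbidden combination, with ends $(l,i)$ and $(l',i')$, a block has two sites at distance 1 and four clients of share $s$. Two belong to main band $l$ and two to main band $l'$. Their positions are $(i,i)$ and $(i'-1,i'+1)$ if the left site is chosen. They are $(i+1,i-1)$ and $(i',i')$ if the right site is chosen.

3. For each end $(l,i)$ of each forbidden combination, a block has two sites at distance $N$ and two clients in main band $l$. Their shares are $2s$ and $2s\theta$, where $\theta=1-d_li/(\lambda_l^+N)\in[0,1]$. Their positions are $(0,2N)$ for the left site and $(N,N)$ for the right site.

In each block, clients whose distance increases when the facility moves right are placed to the left of all its sites. The others are placed to the right.

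Call the clients in blocks of kinds 2 and 3 *light*. Their total share in a band is at most $\varepsilon$. The balancing clients will occupy consecutive intervals $[a_l',b_l']\subset(\beta_1/4,\beta_1/2)$ of cumulative demand, counted from the worst outcome. Order the bands accordingly. Put the remaining demand at fixed distances outside the bands, using blocks with one site, so that the share above main band $l$ is exactly $a_l$.

*Evaluation.* By (6), main band $l$ contributes
$$\text{const}+\bigl(g(b_l)-g(a_l)\bigr)t_l+\sum_{\text{light }j\text{ in the band}}\bar v_ju_l(x_j)+O(N\varepsilon^2),$$
where $x_j$ is the position of client $j$ and
$$u_l(x)=\lambda_l^-x+d_l(x-t_l)_+.$$
For fixed $t_1,\dots,t_k$, the blocks of kinds 2 and 3 can thus be optimized independently, up to the stated error.

Changing positions $(i,i)$ to $(i+1,i-1)$ costs $sd_l$ if $t_l=i$, and nothing otherwise. A block of kind 2 therefore has minimum cost $2su_l(i)+2su_{l'}(i')$, plus a penalty $s\min\{d_l,d_{l'}\}$ exactly when its forbidden combination occurs.

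In a block of kind 3, the right site costs $2sd_l(i-t_l)$ more than the left one. Its minimum cost is
$$2s\theta u_l(2N)+2sd_l\min\{0,i-t_l\}.$$
Adding the corresponding term $2su_l(i)$ gives a constant minus $2sd_l(1+\theta)t_l$.

Apart from penalties and errors, main band $l$ consequently contributes an affine function of $t_l$. Its slope is a number
$$e_l=g(b_l)-g(a_l)-O(\varepsilon)>0$$
that we can compute within $O(\varepsilon^2)$. Choose the balancing shares so that $g(b_l')-g(a_l')=e_l+O(\varepsilon^2)$. Our choice of intervals leaves enough room for this. The balancing client contributes a constant plus $\bigl(g(b_l')-g(a_l')\bigr)(N-t_l)$, which cancels the slope. Hence
$$\min C_g=K_0+\min_{t_1,\dots,t_k}(\text{total penalty})+O(N^{-7}),$$
where $K_0$ can be computed within $O(N^{-7})$. Every penalty is $\Omega(N^{-6})$, so one call to the algorithm solves the selection problem.

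Finally, take every $\theta$ to the nearest multiple of $N^{-6}$, and take $a_l',b_l'$ to be multiples of $N^{-12}$. This stays within the error bound. All shares then have denominator $6kN^{12}$, so the instance can be written with unit demands and length $O(N^{13})$. Including the evaluations of $g$, we make $O(N^5)$ calls. The total time is $O(N^{18c})$. □

If $g$ is affine on an interval, a small transfer between clients ranked inside that interval leaves $C_g$ unchanged. Strong consistency therefore requires $r(g)=\infty$.

**Corollary 2** *Under ETH, no strongly consistent rank-dependent criterion can be minimized on paths in polynomial time.*

For the mean absolute difference, hardness does not depend on a restricted set of candidate sites.

**Theorem 3** *Fix a rational $\alpha\in(0,1]$. Minimizing $\mu+\alpha D$ with $p$ facilities on a line is strongly NP-hard for unit demands. This holds whether facilities may be placed anywhere or only at clients. Finding any efficient solution of the bicriteria model $\min(\mu,\mu+\alpha D)$ is also NP-hard.*

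*Proof* We reduce from maximum cut (Garey and Johnson 1979) in a graph with $N$ vertices and $E\ge1$ edges. Let $A=16E(4E+11)$.

Each vertex gets a cluster with clients at local coordinates $0,1,11,21,22$, of demands $11A,10A,2A,10A,11A$. Assign distinct numbers $d\in\{11,13,\dots,4E+9\}$ to the ordered pairs $(u,v)$ of adjacent vertices. For each pair, put unit clients at $-d-1$ and $22+d$ in cluster $u$, and at $-d$ and $23+d$ in cluster $v$.

Let $U$ be the demand so far. Add an isolated client so that the total demand is $V=100U$. Separate the clusters and this client by gaps of length $200AN$, and set $p=2N+1$.

A *standard* pattern has a facility at the isolated client and facilities at $x_u$ and $21+x_u$ in cluster $u$, where $x_u\in\{0,1\}$. All standard patterns have the same mean. The *cost* $\sum_iv_iy_i$ of each standard cluster is at most $41.5A$.

We first show that some optimal pattern is standard. Since $\mu\le\mu+\alpha D\le2\mu$, no facility in an optimal pattern serves both sides of a gap. We may then assume that the isolated client has outcome 0. Writing $n(t)$ for the demand with outcome above $t$, we have
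$$H:=\frac{V(\mu+\alpha D)}{1+\alpha}=\sum_iv_iy_i-\frac{\alpha}{(1+\alpha)V}\int_0^\infty n(t)^2\,dt. \tag{7}$$
As $n(t)\le U$, the slope of $H$ in the outcome of any cluster client lies between $0.99v_i$ and $v_i$. Replacing the facilities of some clusters therefore reduces $H$ whenever their new cost is less than $0.99$ times their old cost.

If the clients at 1 and 21 share a facility, their cluster costs at least $200A$. We can make it standard, if necessary by also making standard a cluster that has more than two facilities. The new cost is at most $83A$, so $H$ decreases. Hence each cluster has exactly two facilities, and these two clients use different ones.

By symmetry, suppose the client at 11 uses the left facility. Keep the assignment and move the facilities to 1 and 22. During the first move, demand at least $12A$ gains and demand at most $11.5A$ loses. During the second, demand at least $11A$ gains and demand at most $10A$ loses. Neither move increases $H$. Thus a standard pattern is optimal. The same argument with $\alpha=0$ shows that standard patterns minimize $\mu$.

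For standard patterns, $n(t)$ is independent of $\mathbf x$ when $t<11$. Consider the pair $(u,v)$ numbered $d$, and put $z=x_u-x_v$. On $(d+1,d+2)$ and $(d,d+1)$, the function $n$ equals $n_0+1+z$ and $n_0+3-z$, where $n_0$ is independent of $\mathbf x$. These intervals contribute a constant plus $2z^2-4z$ to the integral in (7). The linear terms of the two orientations cancel, so
$$\mu+\alpha D=\text{const}-\frac{4\alpha}{V^2}\,\bigl|\{uv\text{ an edge}:x_u\ne x_v\}\bigr|.$$

All coordinates and demands are polynomially bounded integers, so the demands can be split into unit clients. Finally, one pattern minimizes both criteria of the bicriteria model. Every efficient solution therefore attains both minima and reveals the maximum cut value. □

## 5 Pooled populations and the basic measures

Now let $C$ be admissible and positively homogeneous, and let it depend only on the distribution of outcomes. We say that $C$ satisfies the *pooling condition* if
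$$C(\lambda F+(1-\lambda)G)\ge\min\{C(F),C(G)\}$$
for all distributions $F,G$ and rational $\lambda\in[0,1]$. In words, two populations taken together are never rated better than both are separately. This is the familiar property of quasi-concavity under mixtures.

**Theorem 4** *Let $C$ be admissible, positively homogeneous and dependent only on the distribution of outcomes.*

(i) *If $C$ violates the pooling condition, then $\mathrm{LOC}(C)$ on paths has no polynomial algorithm unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

(ii) *If $C$ satisfies it, then for every finite set of patterns there is a convex nondecreasing function $u$ such that every minimizer of $\sum_iv_iu(y_i)$ minimizes $C$.*

*Proof* (i) Let a mixture $M$ of $F$ and $G$ be better than both. By continuity in the outcomes, scaling and translation, we may assume that $M$ is supported in $\{0,\dots,K\}$ and has positive shares at both ends. We identify distributions with vectors of shares, and write $\mathbf e_k$ for the unit mass at $k$.

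For a distribution $H$, divide the total rate of the clients at $k$ by their share $H_k$, and call the result $w_k$. Then $\sum_kH_kw_k=1$, and homogeneity gives $\sum_kH_kw_kk=C(H)$. The subgradient inequality yields
$$C(H')\ge C(H)-\frac{K\|H'-H\|_1}{\min\{H_k:H_k>0\}}. \tag{8}$$
In particular, $C$ extends to a locally Lipschitz function on the interior of the simplex.

Put $\zeta=\mathbf e_K-\mathbf e_0$. For interior $H$ and small $t>0$, move a share $t$ up by one from each $k<K$. This gives
$$C(H+t\zeta)\ge C(H)+t\sum_{k<K}w_k\ge C(H)+t\,\frac{K-C(H)}K. \tag{9}$$

Next we move the violation into the interior. Replace $F$ and $G$ by nearby points of the open segment between them. Then add to this segment a small mean-preserving contraction that moves mass from $0$ and $K$ to all intermediate values. By consistency, the value at $M$ does not increase. By (8), both endpoints remain worse. We obtain an interior segment $H_x$, $0\le x\le1$, on which neither endpoint minimizes $C$.

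For small $\varepsilon>0$, the same is true of the curve $P(x)=H_x-\varepsilon x^2\zeta$. Let its minimum $\tau<K$ be attained at $x^*$, and put $H^*=P(x^*)$ and $\xi=P'(x^*)$. Since
$$H^*+s\xi=P(x^*+s)+\varepsilon s^2\zeta,$$
inequality (9) shows, after shortening $\xi$, that there is $c>0$ with
$$C(H^*)=\tau,\qquad C(H^*+s\xi)\ge\tau+cs^2\quad\text{for }|s|\le\tfrac12. \tag{10}$$

Write $\xi=\sum_{k<K}\xi_k'(\mathbf e_{k+1}-\mathbf e_k)$. Shorten $\xi$ further so that
$$H^*-\tfrac12\sum_{k<K}|\xi_k'|(\mathbf e_k+\mathbf e_{k+1})$$
has positive entries. These entries will be the shares of clients at fixed distances.

Take an instance of the partition problem (Garey and Johnson 1979) with total $T$. Divide its numbers by $T$ to obtain $a_1,\dots,a_N$. Make a separated block for each $j$, with two sites at distance 1. For each $k$ with $\xi_k'\ne0$, it contains a client of share $a_j|\xi_k'|$ at distance $k$ from the nearer site. This client is on the left if $\xi_k'>0$ and on the right otherwise.

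Choosing the right sites in a set $J$ of blocks produces the distribution $H^*+s\xi$, where $s=\sum_{j\in J}a_j-\frac12$. By (10), the optimum is $\tau$ if a partition exists, and at least $\tau+c/(4T^2)$ otherwise. By (8), it suffices to know $H^*$, $\xi$ and $\tau$ to $O(\log T)$ bits. Such approximations depend only on the input length and can be supplied as advice.

(ii) Map each attainable distribution to its vector of excesses $x_t=\sum_i\bar v_i(y_i-t)_+$, where $t$ ranges over the finitely many attainable outcomes. Add the nonnegative orthant to the convex hull of these vectors. Every attainable distribution is weakly dominated by a mixture of those at the vertices of this polyhedron. By consistency and the pooling condition, some vertex minimizes $C$. That vertex is the unique minimizer of some $\sum_tc_tx_t$ with $c_t>0$. Take $u(y)=\sum_tc_t(y-t)_+$. □

For the semideviations, explicit rational data replace the advice.

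**Proposition 1** *For every fixed rational $\alpha\in(0,1]$, minimizing $\mu+\alpha\bar\delta$ or $\mu+\alpha\bar\sigma$ on a path with integer demands is NP-hard.*

*Proof* We use the partition blocks above and state outcomes up to a common shift. Let $d\ge0$ and $\nu>0$ be parameters, and put $b=-(7+d)/7$. Block $j$ has a client of share $a_j/9$ with outcome $7\pm\frac12$, and a client of share $a_j(\frac19+\nu)$ with outcome $b\mp\frac12$. Fixed clients have share $\frac19$ at $d$ and share $\frac23-\nu$ at $b$. With $s=\frac12\sum_j\pm a_j$, the mean is $-\nu s$.

For $\bar\delta$, take $d=0$ and $\nu=2\alpha/(18-3\alpha)$. Then
$$\mu+\alpha\bar\delta=\frac{7\alpha}9+\frac{\alpha\nu}{18}|s|.$$

For $\bar\sigma$, take a large integer $k$ and put
$$d=\tfrac12\Bigl(k-\frac{197}{4k}\Bigr),\qquad h=\tfrac12\Bigl(k+\frac{197}{4k}\Bigr),\qquad \nu=\frac{7\alpha}{3h-\alpha(7+d)}.$$
Direct expansion gives
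$$9\bar\sigma^2=h^2+2\bigl(7+\nu(7+d)\bigr)s+2\nu(1+\nu)s^2.$$
Hence $\mu+\alpha\bar\sigma\le\alpha h/3$ is equivalent to $\bigl(2\alpha^2(1+\nu)-9\nu\bigr)s^2\le0$. The coefficient is positive for large $k$. In both cases, the value corresponding to $s=0$ can be reached exactly when a partition exists. □

The measures $R$ and $S$ are easy to handle. For $0\le\alpha\le1$, the criteria $\mu+\alpha R$ and $\mu+\alpha S$ depend only on the mean and the two extreme outcomes. They are nondecreasing in the mean and the maximum, and nonincreasing in the minimum. Enumerate a lower bound $a$ and an upper bound $b$ among the distances. Delete every site closer than $a$ to a client, and minimize the mean with outcomes above $b$ prohibited. The best resulting pattern is optimal.

**Table 1** Complexity of minimizing $\mu+\alpha\varrho$ for positive $\alpha$ in the consistent range

| Measure | Complexity | Source |
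|---|---|---|
| Maximum upper semideviation $\Delta$ | polynomial on trees | known; Theorem 2(i) |
| Conditional semideviation $\Delta_\beta$ | polynomial on trees | known; Theorem 2(i) |
| Maximum absolute deviation $R$ | polynomial on trees | enumeration above |
| Maximum absolute difference $S$ | polynomial on trees | enumeration above |
| Standard deviation $\sigma$ | quasi-polynomial on paths | Sect. 3 |
| Mean semideviation $\bar\delta$ | NP-hard on paths | Proposition 1 |
| Mean absolute deviation $\delta$ | NP-hard on paths | Proposition 1 |
| Standard semideviation $\bar\sigma$ | NP-hard on paths | Proposition 1 |
| Mean absolute difference $D$ | strongly NP-hard on paths | Theorem 3 |

## 6 Concluding remarks

Mean-equity models were introduced as a simplification of equitable optimization. On a path they can be harder than the problem they simplify. An equitably efficient pattern is found by one minisum computation, whereas finding any efficient solution of the mean-Gini model is NP-hard. Every other admissible criterion that is LP computable and strongly consistent is also NP-hard to minimize. When a guarantee of equitable efficiency is needed on a tree, Theorem 2(i) offers a polynomial alternative: combine a few conditional means and break ties by the sum of squared distances.

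The results have three limits. First, they concern exact optimization. Theorem 3 also excludes a fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$, but Theorems 1 and 4 use numbers of polynomial bit length and do not. Second, apart from Theorem 3, the lower bounds use prescribed candidate sites. Third, the classification is complete only for rank-dependent criteria. For other admissible criteria, Theorems 1 and 4 give necessary conditions for tractability, and a full characterization remains open. We also leave open whether the standard deviation model can be solved on paths in polynomial time.

## References

Aouad, A., & Segev, D. (2019). The ordered $k$-median problem: surrogate models and approximation algorithms. *Mathematical Programming*, *177*, 55–83.

Chakrabarty, D., & Swamy, C. (2019). Approximation algorithms for minimum norm and ordered optimization problems. In *Proceedings of STOC 2019* (pp. 126–137).

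Garey, M. R., & Johnson, D. S. (1979). *Computers and intractability*. San Francisco: Freeman.

Gonzalez, T. F. (1985). Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, *38*, 293–306.

Gupta, S., Moondra, J., & Singh, M. (2023). Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230.

Gusfield, D. (1980). *Sensitivity analysis for combinatorial optimization*. PhD thesis, University of California, Berkeley.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, *63*, 512–530.

Kalcsics, J., Nickel, S., & Puerto, J. (2003). Multifacility ordered median problems on networks: a further analysis. *Networks*, *41*, 1–12.

Nickel, S., & Puerto, J. (2005). *Location theory: a unified approach*. Berlin: Springer.

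Nikolova, E., Kelner, J. A., Brand, M., & Mitzenmacher, M. (2006). Stochastic shortest paths via quasi-convex maximization. In *Proceedings of ESA 2006* (pp. 552–563).

Ogryczak, W. (2009). Inequality measures and equitable locations. *Annals of Operations Research*, *167*, 61–86.

Ogryczak, W., & Tamir, A. (2003). Minimizing the sum of the $k$ largest functions in linear time. *Information Processing Letters*, *85*, 117–122.

Ogryczak, W., & Zawadzki, M. (2002). Conditional median: a parametric solution concept for location problems. *Annals of Operations Research*, *110*, 167–181.

Tamir, A. (1996). An $O(pn^2)$ algorithm for the $p$-median and related problems on tree graphs. *Operations Research Letters*, *19*, 59–64.

Tamir, A. (2001). The $k$-centrum multi-facility location problem. *Discrete Applied Mathematics*, *109*, 293–307.

Tamir, A., Pérez-Brito, D., & Moreno-Pérez, J. A. (1998). A polynomial algorithm for the $p$-centdian problem on a tree. *Networks*, *32*, 255–262.

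Tsang, M. Y., & Shehadeh, K. S. (2022). A unified framework for analyzing and optimizing a class of convex fairness measures. arXiv:2211.13427.
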